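# How Collinear Can the Lasso's Selected Variables Be? Limits of Principal Component Shrinkage after Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SPPCSO estimator of Hu and Yang builds its penalty from the Gram matrix of the variables selected by a pilot Lasso. This work determines how small the least eigenvalue $\hat d$ of that matrix can be with non-negligible probability. The setting is a fixed standardized design with $q$ true variables, Gaussian noise and tuning parameter $\lambda=3\sigma\sqrt{2\log p/n}$. Over designs with compatibility constant at least $1/100$, the worst-case order of $\log(n/\hat d)$ is $q\log^2p$, for $3\le q\le p^{1/40}$ and $n\ge p^{1/10}$. For fixed $q\ge3$ and at most a fixed number $k\ge2$ of false positives, the worst case is $\hat d/n=p^{-2\lfloor k/2\rfloor+o(1)}$. In the first setting, uniformly consistent estimation of the coefficients by least squares after the Lasso takes $\exp\{\Theta(q\log^2p)\}$ observations. Nonnegative shrinkage factors on the selected principal components cannot lower this order, even when chosen by an oracle. A second example, with $p\asymp q$, has $\hat d\le n\exp(-cq/\log q)$ under a uniform restricted eigenvalue condition. It shows that the lower limit on the shrinkage parameter behind the SPPCSO error bound is sharp up to a constant.

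## 1 Introduction

Consider the linear model

$$y=X\beta^*+\sigma g,\qquad g\sim N(0,I_n),$$

where $X$ is a fixed $n\times p$ matrix with $X_j^TX_j=n$, and $\beta^*$ has support $S$ of size $q\ge1$. A common strategy for correlated data is to select a set $\hat S$ by the Lasso (Tibshirani 1996), and then to apply least squares, ridge or principal component regression to $X_{\hat S}$.

Hu and Yang (2026) proposed a penalized version, SPPCSO, with a shrinkage parameter $\theta$. They give an error bound of order $\sigma\sqrt{q\log p/n}$ under a restricted eigenvalue (RE) condition and the requirement

$$\Lambda_{\max}(Z^TZ/n)\,\|\beta^*\|_\infty\le\lambda/4, \tag{1}$$

which they read as a lower limit on $\theta$. In (1) the penalty matrix $Z$ comes from the spectrum of $X_S^TX_S$, whereas their algorithm uses $X_{\hat S}^TX_{\hat S}$. How far the bound extends therefore depends on

$$\hat d=\Lambda_{\min}(X_{\hat S}^TX_{\hat S}).$$

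Earlier work controls $\hat d$ through extra assumptions. The Lasso needs only an RE or compatibility condition (Bickel et al. 2009; van de Geer and Bühlmann 2009). To treat the least squares refit, Belloni and Chernozhukov (2013) add sparse eigenvalue conditions covering all models as large as the selected one. Bellec and Zhang (2021) bound $|\hat S|$ under RE, but this does not bound $\hat d$. Berk et al. (2023) and Chaudhry et al. (2026) bound the sensitivity and the Hoffman constant of the Lasso in terms of the active Gram matrix, taking its conditioning as an input.

On the negative side, Gärtner et al. (2012) and Mairal and Yu (2012) construct exponentially long solution paths for specially chosen data. Li and Singer (2018) show that perturbing the design removes this behavior for the Lasso. To our knowledge, the worst-case size of $\hat d$ in the usual model, where only the response is noisy, has not been determined.

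This study gives three results.

1. For every design, noise alone bounds $\hat d$ from below in terms of the Lasso's error and its number $k$ of false positives. For fixed $q\ge3$ and $k\ge2$, the resulting power $p^{-2\lfloor k/2\rfloor}$ is attained.
2. Under compatibility, $\hat d\ge n\exp(-Cq\log^2p)$ with high probability. This is attained, up to the constant, for $3\le q\le p^{1/40}$ and $n\ge p^{1/10}$. With three true variables, no polynomial sample size makes a principal component refit of the Lasso uniformly consistent under RE at $S$.
3. Under a uniform RE condition, SPPCSO keeps its rate if $\theta\ge4\|\beta^*\|_\infty/(n\lambda)$. When $\theta$ is smaller by a constant factor, its error can be of order $\|\beta^*\|_2$.

Section 2 defines the estimators and a family of designs. Section 3 proves the general bounds and analyzes that family. Section 4 gives two examples, and Section 5 derives their consequences for estimation. Section 6 concludes.

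## 2 Method

Throughout, $p\ge2$ and $\lambda=3\sigma\sqrt{2\log p/n}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. For a matrix, $\|\cdot\|$ is the operator norm and $^+$ denotes the pseudoinverse.

### 2.1 Principal component shrinkage on the selected set

The pilot $\hat\beta^0$ minimizes $\frac1{2n}\|y-X\beta\|_2^2+\lambda\|\beta\|_1$, and $\hat S$ is its support. All minimizers share one residual. If there are several, we take the one for which $(|\beta_1|,\dots,|\beta_p|)$ is lexicographically smallest. Then $X_{\hat S}$ has full column rank, since a null vector would let us move through minimizers in both directions.

Write $X_{\hat S}^TX_{\hat S}=U\,\mathrm{diag}(d_i)U^T$. Let $u$ be a unit eigenvector for $\hat d=\min_i d_i$, with $\hat d=\infty$ if $\hat S$ is empty. Vectors and matrices indexed by $\hat S$ are extended by zeros.

Let $\hat\beta^{ols}$ be least squares on $\hat S$. A *spectral refit* is any vector

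$$U\,\mathrm{diag}(a_i)\,U^T\hat\beta^{ols},\qquad a_i\ge0 .$$

The factors may depend on the data and on $\beta^*$. This class includes least squares, ridge, principal component and single-parametric principal component regression.

For $0<\theta<1$, SPPCSO as computed by Hu and Yang minimizes

$$\frac1{2n}\|y-X\beta\|_2^2+\frac1{2n}\beta^T\hat Z^T\hat Z\beta+\lambda\|\beta\|_1,\qquad \hat Z^T\hat Z=U\,\mathrm{diag}(K(d_i))\,U^T .$$

Here $K(d)=d(1-\theta)/(d+\theta-1)$ for $d\ge1$, and $K(d)=1/\theta-d$ for $d<1$. In both cases $0\le K(d)\le1/\theta$.

We mostly work in noise units:

$$A=X/\sqrt n,\qquad \gamma=\sqrt n\,\beta/\sigma,\qquad Y=A\gamma^*+g,\qquad \tau=3\sqrt{2\log p}.$$

The pilot $\hat\gamma$ then minimizes $\frac12\|Y-A\gamma\|_2^2+\tau\|\gamma\|_1$. A standard normal variable exceeds $\tau/2$ in absolute value with probability at most $2p^{-9/4}$.

With $\mathcal C=\{\nu\ne0:\|\nu_{S^c}\|_1\le7\|\nu_S\|_1\}$, define

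$$\phi=\inf_{\mathcal C}\frac{q\|A\nu\|_2^2}{\|\nu_S\|_1^2},\qquad \kappa=\inf_{\mathcal C}\frac{\|A\nu\|_2^2}{\|\nu\|_2^2},\qquad \bar\kappa=\inf_{0<\|\nu\|_1\le8\sqrt q\|\nu\|_2}\frac{\|A\nu\|_2^2}{\|\nu\|_2^2}.$$

These are the compatibility constant, the RE constant at $S$, and a uniform RE constant of the type used by Bellec et al. (2018). The last one covers all supports of size $q$ at once. They satisfy $\bar\kappa\le\kappa\le\phi\le\min(1,64q\kappa)$, so $\phi$ and $\kappa$ are equivalent for bounded $q$.

### 2.2 Mixture designs

The construction makes the Lasso compose many sawtooth maps. Each has bounded range, so the chain survives the noise, while their slopes multiply. The idea comes from deformed products of polytopes (Klee and Minty 1972; Amenta and Ziegler 1999); see also Telgarsky (2016). Here the chain must also assemble itself on whichever coordinates the noise activates.

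Fix integers $R\ge2$ and $m$, and a number $0<\epsilon\le1/8$, such that $G:=\epsilon m/2\ge2$. Let $t_i=-1+(2i-1)/m$ for $1\le i\le m$. Let $[a,b]_t\in\mathbb R^R$ have entry $(1-t)/2$ in row $a$, entry $(1+t)/2$ in row $b$, and zeros elsewhere. The matrix $W$ has the following columns:

- for each $a<b<a'<b'$, a *link family* $(1-\epsilon)[a,b]_{t_i}+\epsilon[a',b']_{(-1)^i/2}$, $1\le i\le m$;
- for each $a<b$, an *end family* $[a,b]_{t_i}$, $1\le i\le m$;
- the $R$ coordinate vectors.

Every column sums to one, and a column of a family is positive on all rows of that family. Put $\iota_j=(-1)^i$ if $j$ is the $i$th column of an end family, and $\iota_j=0$ otherwise.

List the link families lexicographically, followed by the end families in lexicographic order. On the polytope $\{\gamma\ge0:W\gamma=z\}$, optimize the families in turn: first maximize the family's mass $\sum_i\gamma_i$, then minimize $\sum_it_i^2\gamma_i$. Break any remaining ties by minimizing the coordinates in order. Call the result $\gamma(z)$.

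There is one vector $h$ such that $\gamma(z)$ is the unique minimizer of $h^T\gamma$ on this polytope for every $z\ge0$. To see this, let $l_1,l_2,\dots$ be the functionals minimized in turn. Every edge of every such polytope is parallel to a vector of minimal support in $\ker W$, and there are finitely many of these up to scale. For small $\delta>0$, the functional $h=\sum_i\delta^il_i$ has on each of them the sign of the first nonvanishing $l_i$. Hence $h$ increases strictly along every edge leaving $\gamma(z)$.

Set $\omega=1/100$. A *mixture design* has three groups of unit columns:

- *Permanent columns* $A_F$, of full column rank, with $F\supseteq S$.
- *Mixture columns* $A_j=A_FP_j+VW_j$, one for each column of $W$, where
$$V=\alpha f_0\mathbf 1^T+\omega(f_1,\dots,f_R),\qquad \mathbf 1^TP_j=\tfrac32-\eta h_j,\qquad \|P_j\|_2\le2 .$$
 The vectors $f_b$ are orthonormal and orthogonal to $A_F$, while $\alpha\ge0$ and $\eta>0$ is small.
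- Possibly some *idle columns*, orthogonal to $A_F$ and $V$.

## 3 Eigenvalue bounds and error bound analysis

We begin with a bound valid for every design. A union bound over selected sets would cost about $p^k$. The proof halves this exponent by adapting Seidel's (1995) argument for the upper bound theorem for polytopes. Let $\mathcal N_k=3^q\sum_{j\le k}2^j\binom pj$.

**Theorem 1.** *For every $X$ and $\beta^*$, and all $k\ge0$, $\rho>0$ and $0<\delta<1$,*

$$P\left\{|\hat S\setminus S|\le k,\ \ \|\hat\gamma-\gamma^*\|_2\le\rho,\ \ \sqrt{\hat d/n}\le\frac{\delta}{24\rho\,\mathcal N_{\lfloor k/2\rfloor}\sqrt{2\log(2\mathcal N_k/\delta)}}\right\}\le\delta .$$

**Proof of Theorem 1.** Put $x_0=\sqrt{2\log(2\mathcal N_k/\delta)}\ge1$ and $\Delta=\delta/(12\mathcal N_{\lfloor k/2\rfloor}x_0)$. Consider a sign pattern $s$ attained by the pilot, with support $T$. Assume that $|T\setminus S|\le k$ and that the least singular value $\varsigma$ of $A_T$ is at most $\Delta/(2\rho)$. Let $E_s$ be the set of $g$ for which the pattern is $s$ and $\|\hat\gamma-\gamma^*\|_2\le\rho$. We must show $\sum_sP(E_s)\le\delta$. All sets below are semialgebraic, hence measurable.

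Take unit singular vectors with $A_Tu=\varsigma w$. Choose their sign so that $D=\{j\in T\setminus S:s_ju_j<0\}$ has at most $\lfloor k/2\rfloor$ elements. The *label* of $s$ is the pattern equal to $s$ on $S\cup D$ and zero elsewhere. There are at most $\mathcal N_{\lfloor k/2\rfloor}$ labels. Put $E_s^+=E_s+[0,\infty)w$.

*Distinct patterns with the same label have disjoint sets $E_s^+$.* Let $I$ be the support of the label. For $g\in E_s^+$, adding a nonnegative multiple of $u$ to a pilot solution gives

$$Y=r+A\gamma,\qquad \|A^Tr\|_\infty\le\tau,\qquad A_T^Tr=\tau s_T,$$

where $\gamma$ is supported in $T$ and $s_j\gamma_j>0$ on $T\setminus I$. Suppose also $g\in E_{s'}^+$, with corresponding $T',r',\gamma'$. The patterns agree on $I$, so $(r-r')^TA\gamma\ge0\ge(r-r')^TA\gamma'$. Since $r-r'=A(\gamma'-\gamma)$, this forces $r=r'$.

Put $\nu=\gamma'-\gamma$ and $\bar s=A^Tr/\tau$, so that $A\nu=0$ and $\bar s^T\nu=0$. Let $\gamma^0$ be any value of the pilot with pattern $s$. For small $t>0$ we have $|\gamma_j^0+t\nu_j|=|\gamma_j^0|+t\bar s_j\nu_j$ for all $j$. Thus $\gamma^0+t\nu$ solves the same Lasso problem as $\gamma^0$. By the tie-breaking rule, $(\bar s_j\nu_j)_j$ is lexicographically nonnegative. Exchanging $s$ and $s'$ shows that it is also lexicographically nonpositive. Hence $\nu=0$ and $s=s'$.

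*Each $E_s$ is thin.* Multiplying the KKT equations on $T$ by $u^T$ shows that $w^Tg-\varsigma u^T(\hat\gamma-\gamma^*)$ is constant on $E_s$. So $w^Tg$ lies in an interval $[x-\Delta,x]$ there.

The patterns with $x-\Delta>x_0$ contribute at most $\mathcal N_k\exp(-x_0^2/2)=\delta/2$. For the others, let $\bar\Phi$ be the normal tail function. Its hazard rate at $t$ is at most $1+t_+$, hence at most $3x_0$ on the interval. Integrating along lines parallel to $w$ gives

$$P(E_s)\le\Big(\frac{\bar\Phi(x-\Delta)}{\bar\Phi(x)}-1\Big)P(E_s^+)\le6\Delta x_0\,P(E_s^+).$$

By disjointness, these terms sum to at most $6\Delta x_0\mathcal N_{\lfloor k/2\rfloor}=\delta/2$. ∎

**Theorem 2.** *Suppose $\phi>0$, and put $\mathcal L=\min(q\log^2p,\ p)/\phi$. With probability at least $1-4/p$,*

$$\|\hat\beta^0-\beta^*\|_1\le\frac{12q\lambda}\phi,\qquad \hat d\ge n\exp(-C\mathcal L),\qquad \|\hat\beta^{ols}-\beta^*\|_2\le\frac{\sigma}{\sqrt n}\exp(C\mathcal L).$$

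**Proof of Theorem 2.** Let $\nu=\hat\gamma-\gamma^*$. On the event $\|A^Tg\|_\infty\le\tau/2$, the standard basic inequality gives $\|A\nu\|_2^2+\tau\|\nu_{S^c}\|_1\le3\tau\|\nu_S\|_1$. Therefore

$$\|\nu\|_1\le12q\tau/\phi,\qquad g^TA\nu+\tfrac12\|A\nu\|_2^2\le11q\tau^2/\phi .$$

We next need a model size bound of the kind in Bellec and Zhang (2021). The map $g\mapsto g+A\nu$ is injective, because the Lasso fit is a monotone function of $Y$. On the set where a given pattern occurs, the map is affine with determinant $2^{|\hat S|}$. A change of variables yields

$$E\big[2^{|\hat S|}\exp(-g^TA\nu-\tfrac12\|A\nu\|_2^2)\big]\le1 .$$

By Markov's inequality, $|\hat S|\le k:=\lceil Cq\log p/\phi\rceil$ outside a further event of probability $1/p$.

Apply Theorem 1 with $\rho=12q\tau/\phi$ and $\delta=1/p$. Since $\mathcal N_k\le\min\{3^q(2p+1)^k,9^p\}$, the bound on $\hat d$ follows. In noise units, least squares differs from the pilot by $\tau(A_{\hat S}^TA_{\hat S})^{-1}\mathrm{sgn}(\hat\gamma_{\hat S})$. This vector has norm at most $\tau\sqrt p\,n/\hat d$, which gives the last bound. ∎

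The argument of Hu and Yang extends to the data-dependent matrix $\hat Z$ when $\theta$ is large enough.

**Proposition 3.** *Suppose $\bar\kappa>0$. With probability at least $1-2/p$, every SPPCSO solution $\hat\beta$ with $\theta\ge4\|\beta^*\|_\infty/(n\lambda)$ satisfies $\|\hat\beta-\beta^*\|_2\le9\lambda\sqrt q/(2\bar\kappa)$.*

**Proof of Proposition 3.** Let $\nu=\hat\beta-\beta^*$. Since $0\preceq\hat Z^T\hat Z\preceq I/\theta$, we have $|\nu^T\hat Z^T\hat Z\beta^*|/n\le\lambda\sqrt q\|\nu\|_2/4$. On the event $\|A^Tg\|_\infty\le\tau/2$, comparing the objective at $\hat\beta$ and $\beta^*$ gives

$$\tfrac1{2n}\|X\nu\|_2^2+\tfrac\lambda2\|\nu\|_1\le2\lambda\|\nu_S\|_1+\tfrac\lambda4\sqrt q\|\nu\|_2\le\tfrac94\lambda\sqrt q\|\nu\|_2 .$$

Thus $\nu$ is zero or lies in the cone defining $\bar\kappa$, and the bound follows. ∎

We now analyze mixture designs. For $x\in\mathbb R^k$, write $\|x\|_*=\max_i|x_i|/i$.

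**Lemma 1.** *Let $z\ge0$ have support $B=\{b_1<\dots<b_k\}$ with $k\ge2$, and suppose $\min_Bz\ge8\epsilon\max_Bz$. Put $L=\lfloor k/2\rfloor$.*

*(a) The entries of $\gamma(z)$ are at most $4\max z$. Its support lies in a set $J$ of $k$ columns, consisting of:*

- *two neighbors in the link family $(b_{2\ell-1},\dots,b_{2\ell+2})$, for each $\ell<L$;*
- *two neighbors in the end family $(b_{2L-1},b_{2L})$;*
- *the coordinate vector of $b_k$, if $k$ is odd.*

*The midpoint $\bar t_1$ of the two grid points of the first family is within $1/m$ of $(z_{b_2}-z_{b_1})/(z_{b_2}+z_{b_1})$.*

*(b) The matrix $W_{BJ}$ is invertible. Let $v=(\iota_j/2)_{j\in J}$ and $\psi(x)=x_2-x_1-\bar t_1(x_1+x_2)$. For some $\Gamma\ge G^L$ and a fixed sign,*

$$\|W_{BJ}^{-1}x\pm\Gamma\psi(x)v\|_1\le C\Gamma\|x\|_*/G\qquad\text{for all }x\in\mathbb R^k .$$

*Both parts remain true if families not named in (a) are deleted from $W$.*

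**Proof of Lemma 1.** Put $\epsilon_\ell=\epsilon$ for $\ell<L$, and $\epsilon_L=0$.

(a) We use induction on $\ell$. After the first $\ell-1$ named families, suppose the unused part of $z$ has support $\{b_{2\ell-1},\dots,b_k\}$ and entries there in $[\frac12\min_Bz,\max z]$. A family touching any other row must receive zero weight. So the next usable family is the $\ell$th named one.

Let $z',z''$ be the unused amounts in its first two rows. Its mass is at most $(z'+z'')/(1-\epsilon_\ell)\le4\max z$, with equality exactly when both rows are exhausted. Equality requires the weighted mean of its grid points to be $t=(z''-z')/(z''+z')$. This is possible because $1-|t|\ge4\epsilon\ge1/m$.

A link family then takes at most $4\epsilon\max z\le\frac12\min_Bz$ from each of the next two rows. The coordinate vectors can absorb any nonnegative remainder, so the choice is feasible. Given the mass and the mean, strict convexity shows that $\sum_it_i^2\gamma_i$ is minimized on the grid neighbors of $t$. This completes the induction.

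(b) Suppose $W_{BJ}\gamma=x$. For the $\ell$th family, let $\mu_\ell=\sum_i\gamma_i$ and $o_\ell=\sum_i(-1)^i\gamma_i$, and let $\bar t_\ell$ be its midpoint. Set $\mu_0=o_0=0$. Adding and subtracting the equations of rows $b_{2\ell-1}$ and $b_{2\ell}$ gives

$$(1-\epsilon_\ell)\mu_\ell+\epsilon\mu_{\ell-1}=x_{2\ell}+x_{2\ell-1},\qquad o_\ell=\pm\frac m{1-\epsilon_\ell}\Big(\psi_\ell-\frac\epsilon2o_{\ell-1}\Big),$$

where $\psi_\ell=x_{2\ell}-x_{2\ell-1}-(1-\epsilon_\ell)\bar t_\ell\mu_\ell$. The signs depend only on $J$. If $k$ is odd, the last coefficient is $x_k$. These equations determine $\gamma$.

Induction gives $|\mu_\ell|\le8\ell\|x\|_*$, and so $|\psi_\ell|\le12\ell\|x\|_*$. Also $\psi_1=\psi(x)$. Put $\Gamma=m\{G/(1-\epsilon)\}^{L-1}$. For $i\le\ell$, the coefficient of $\psi_i$ in $o_\ell$ has magnitude at most $\Gamma G^{-(L-\ell)-(i-1)}$, with equality for $i=1$, $\ell=L$.

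The contribution of $\psi_1$ to $o_L$ is the main term. All other contributions to the $o_\ell$ sum to at most $C\Gamma\|x\|_*/G$. The $\mu_\ell$ and $x_k$ contribute at most $CL^2\|x\|_*\le C\Gamma\|x\|_*/G$. ∎

For a mixture design, define

$$Q(z)=\tfrac12\|g-Vz\|_2^2-\tfrac\tau2\mathbf 1^Tz,\qquad \chi=(A_F^TA_F)^{-1}(A_F^TY-\tau\mathbf 1).$$

Let $z^0$ minimize $Q$ over $z\ge0$. Denote its support by $B=\{b_1<\dots<b_k\}$, and put $L=\lfloor k/2\rfloor$. Let $\gamma^\eta$ minimize $Q(W\gamma)+\eta\tau h^T\gamma$ over $\gamma\ge0$. This minimizer is unique, because $Q$ is strictly convex and $\gamma^\eta=\gamma(W\gamma^\eta)$. Consider the following conditions, in which $G_0$ is a large absolute constant.

- (C1) $k\ge2$, $\min_Bz^0>8\epsilon\max z^0$, and $\nabla Q(z^0)\le\tau\mathbf 1$.
- (C2) $|A_j^Tg|<\tau$ for every idle column.
- (C3) All entries of $\chi-P\gamma^\eta$ are positive.
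- (C4) $G\ge G_0$ and $\|A_F^+\|\le G^{L-1}$.

**Lemma 2.** *Let $\eta$ be sufficiently small, depending only on $W$, $h$, $V^TV$ and $p$. The following holds outside an event of probability at most $1/p$ that is determined by $V^Tg$.*

*(a) Under (C1), Lemma 1 applies to $z=W\gamma^\eta$, whose support is $B$, and $\gamma^\eta$ has support exactly $J$. Moreover $\|\gamma^\eta\|_1\le\|z^0\|_1+1$ and $\|\gamma^\eta\|_\infty\le5\max z^0$. The midpoint $\bar t_1$ is within $2/m$ of $(z^0_{b_2}-z^0_{b_1})/(z^0_{b_2}+z^0_{b_1})$.*

*(b) Under (C1)–(C4), the Lasso solution is unique and $\hat S=F\cup J$. The eigenvalue $\hat d$ is simple, and $\hat d\le n\Gamma^{-2}$. With $\bar v=(P_Jv,-v)$, $x=V_B^+g$ and a suitable sign of $u$,*

$$\Big\|u-\frac{\bar v}{\|\bar v\|_2}\Big\|_2\le\frac CG,\qquad |u^TA_{\hat S}^+g|\ge\Gamma\Big(\frac{|\psi(x)|}2-\frac{C\|x\|_*}G\Big)-\|A_F^+g\|_2 . \tag{2}$$

**Proof of Lemma 2.** (a) The vector $V^Tg$ has a density, and

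$$z_B^0=(V_B^TV_B)^{-1}(V_B^Tg+\tfrac\tau2\mathbf 1). \tag{3}$$

Hence, almost surely, $\partial_bQ(z^0)>0$ for all $b\notin B$. Almost surely, too, $W_{BJ'}^{-1}z_B^0$ has no zero entry for any invertible submatrix $W_{BJ'}$.

Fix such a $g$ and let $\eta\to0$. Then $W\gamma^\eta\to z^0$. A column touching a row outside $B$ has $W_j^T\nabla Q(z^0)>0$, so its weight is eventually zero. All assertions of (a) therefore hold for sufficiently small $\eta$. Continuity of probability gives a deterministic range of $\eta$ for which the exceptional event has probability at most $1/p$. We also require $\eta\|h\|_\infty\le1/m$ and, on the same event under (C1), $\nabla Q(W\gamma^\eta)\le\frac32\tau\mathbf 1$.

(b) Take $(\chi-P\gamma^\eta,\gamma^\eta,0)$ as coefficients of the three groups of columns. The residual is $r=Y-A_F\chi-VW\gamma^\eta$. It satisfies $A_F^Tr=\tau\mathbf 1$, and $A_j^Tr=A_j^Tg$ for idle columns. For mixture columns,

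$$A_j^Tr=\tau-\{W_j^T\nabla Q(W\gamma^\eta)+\eta\tau h_j\}\in(-\tau,\tau],$$

with value $\tau$ on $J$. By (C2) and (C3), the KKT conditions hold.

Any other solution has the same residual. Its idle coefficients vanish, and its mixture coefficients satisfy the optimality conditions for $\gamma^\eta$. This proves uniqueness.

For $\zeta\in\mathbb R^n$, put $x=V_B^+\zeta$. Then

$$A_{\hat S}^+\zeta=\big(A_F^+\zeta-P_JW_{BJ}^{-1}x,\ W_{BJ}^{-1}x\big).$$

Lemma 1 and $\|P_j\|_2\le2$ give

$$\|A_{\hat S}^+\zeta\mp\Gamma\psi(x)\bar v\|_2\le\|A_F^+\zeta\|_2+C\Gamma\|x\|_*/G,\qquad 2^{-1/2}\le\|\bar v\|_2\le3. \tag{4}$$

We have $\|x\|_*\le\|\zeta\|_2/\omega$. By (C4), the matrix $A_{\hat S}^+$ is therefore within $C\Gamma/G$ of a rank-one map whose range is spanned by $\bar v$. Testing with $\zeta=\omega(f_{b_2}-f_{b_1})$, for which $\psi(x)=2$, shows that this map has norm at least $100\Gamma$.

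For large $G_0$, the top singular value of $A_{\hat S}^+$ is thus simple and at least $\Gamma$. Its left singular vector is $u$, and lies within $C/G$ of $\pm\bar v/\|\bar v\|_2$. Taking $\zeta=g$ in (4) gives the second part of (2). ∎

## 4 Worst-case examples

Call $\beta^*$ *admissible* if it has support $S$ and $\min_{j\in S}\beta_j^*\ge4q\lambda$.

Each example has an exponent $\mathcal E$ and a unit vector $e\in\mathbb R^S$. This vector is orthogonal to $\mathbf 1$ and has $q_0$ nonzero entries of equal magnitude. We will find an event, determined by $g$, on which $\hat S\supset S$ is the same for all admissible $\beta^*$, the eigenvalue $\hat d$ is simple, and

$$\begin{gathered}\hat d\le n\exp(-c\mathcal E),\qquad |u^TA_{\hat S}^+g|\ge\exp(c\mathcal E),\qquad \|u\|_1\le C\sqrt{q_0},\\ \|u_S-\vartheta e\|_2\le10^{-4}\sqrt{q_0/q}\quad\text{for some }\vartheta\in[1/300,1/50].\end{gathered} \tag{5}$$

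We refer to all of this as property (5). Write $g_b=f_b^Tg$.

### 4.1 Designs satisfying the compatibility condition

*Example 1.* Let $q\ge3$ and $F=S$, with $A_S$ orthonormal and $\alpha=1/(2\sqrt q)$. Put

$$e=\tfrac1{\sqrt2}(1,-1,0,\dots,0)^T,\qquad e'=\tfrac1{\sqrt6}(1,1,-2,0,\dots,0)^T,$$

$$P_j=\frac{3/2-\eta h_j}q\,\mathbf 1+\omega\iota_je+\pi_je' .$$

Here $\pi_j>0$ is chosen so that $\|A_j\|_2=1$, and $q_0=2$. Idle columns bring the total to $p$.

**Theorem 4.** *The parameters of Example 1 can be chosen so that $\phi\ge1/100$ and either of the following holds as $p\to\infty$.*

*(a) For $3\le q\le p^{1/40}$ and $n\ge p^{1/10}$, property (5) holds with $\mathcal E=q\log^2p$ and probability tending to one.*

*(b) For fixed $q\ge3$ and $k\ge2$, and $n\ge q+k+2$, every admissible $\beta^*$ gives*
$$|\hat S\setminus S|=k,\qquad \hat d\le C_k\,n\,p^{-2\lfloor k/2\rfloor}$$
*with probability tending to one.*

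Part (a) matches Theorem 2. Part (b) matches Theorem 1, applied with $\rho=12q\tau/\phi$ and $\delta=1/\log p$, up to a power of $\log p$.

**Proof of Theorem 4.** *Compatibility.* Let $\pi_0^2=1-5/(2q)\ge1/6$ and $P_0=\frac3{2q}\mathbf 1+\pi_0e'$. For small $\eta$, normalization gives $|\pi_j^2-\pi_0^2|\le3\omega^2$. So $\pi_j$ exists, $\|P_j-P_0\|_1\le2\omega$, and $\|P_0\|_1\le3.2$.

For $\nu\in\mathcal C$, let $\Sigma$ be the sum of its mixture coordinates. The $f_0$ component of $A\nu$ gives $|\Sigma|\le2\sqrt q\|A\nu\|_2$. The component in the span of $A_S$ then gives

$$\|\nu_S\|_1\le\sqrt q\|A\nu\|_2+3.2|\Sigma|+2\omega\|\nu_{S^c}\|_1\le7.4\sqrt q\|A\nu\|_2+0.14\|\nu_S\|_1 .$$

Hence $\phi\ge1/100$.

*The reduced problem.* We work on the event that all $g_b$, and all $A_j^Tg$ for permanent or idle $j$, are at most $\tau/2$ in absolute value. This gives (C2). With $M=\mathbf 1^Tz^0$, the optimality conditions for $z^0$ say that, for some threshold $\xi$,

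$$z_b^0=(g_b-\xi)_+/\omega,\qquad M=4q(\tau/2+\alpha g_0+\omega\xi),\qquad \partial_bQ(z^0)=\omega(\xi-g_b)_+ . \tag{6}$$

Here $|\alpha g_0|\le0.15\tau$. If $\xi>\tau/2$, the first equation would give $M=0$ and the second $M>0$. Thus $\xi\le\tau/2$, $M\le2.62q\tau$, and $\nabla Q(z^0)\le\tau\mathbf 1$.

For admissible $\beta^*$, the entries of $\chi$ are at least $4q\tau-1.5\tau$. Under (C1) we have $\|P\gamma^\eta\|_\infty\le M+1<3q\tau$, so (C3) follows.

*Part (b).* Take $R=k$, $\epsilon=1/10$ and $m=\lfloor p/(2k^4)\rfloor$. If $\xi\ge-\sqrt\tau$, the first equation of (6) gives $M=O_P(\sqrt\tau)$, while the second gives $M\ge c\tau$. Hence $\xi\to-\infty$ in probability. It follows that all $k$ rows are active with probability tending to one, and $\min z^0/\max z^0\to1$. So (C1) and (C4) hold, and Lemma 2 gives $\hat d\le n(m/20)^{-2\lfloor k/2\rfloor}$.

*Part (a).* Take $R=\lfloor p^{1/20}\rfloor$, $\epsilon=R^{-4}$ and $m=R^{12}$. Then $G=R^8/2$, and there are at most $R^{17}\le p-q$ mixture columns. Also $M\le R/5$ for large $p$.

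We first count the active rows. Let $k_0=c_0q\log p$ with a small constant $c_0\le1$, and define $\xi_0$ by $R\bar\Phi(\xi_0)=k_0$. Since $k_0\le R^{2/3}$, we have $\xi_0\ge c\sqrt{\log p}$, with $c$ independent of $c_0$.

The inequality $\bar\Phi(\xi_0+t)\le\bar\Phi(\xi_0)\exp(-\xi_0t)$ bounds the first two moments of $(g_b-\xi_0)_+$ by $\bar\Phi(\xi_0)/\xi_0$ and $2\bar\Phi(\xi_0)/\xi_0^2$. By Chebyshev's inequality, with probability $1-O(1/k_0)$,

$$\#\{1\le b\le R:g_b>\xi_0\}\ge k_0/2,\qquad \sum_{b=1}^R(g_b-\xi_0)_+\le2k_0/\xi_0 .$$

If $\xi\ge\xi_0$, then (6) gives $1.4q\tau\le M\le2k_0/(\omega\xi_0)$, which is false for small $c_0$. Hence $k\ge k_0/2$, and $G^L\ge\exp(cq\log^2p)$.

Next we exclude very small active entries. For fixed $b$, let

$$\Psi_b(t)=4q(\tau/2+\alpha g_0+\omega t)-\sum_{1\le a\le R,\ a\ne b}(g_a-t)_+/\omega .$$

This function has slope at least $4q\omega\ge0.12$, and its root $\xi_b$ is independent of $g_b$. Since $\Psi_b(\xi)=z_b^0$, the event $0<z_b^0\le R^{-2}$ forces $0\le g_b-\xi_b\le10R^{-2}$.

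A union bound over rows and pairs of rows now shows that, with probability $1-O(1/R)$, all active entries exceed $R^{-2}$ and differ pairwise by at least $R^{-3}$. Thus (C1) and (C4) hold, and $|\bar t_1|\ge R^{-4}$. Lemma 2 gives the bound on $\hat d$.

By (3), we have $x=V_B^+g=z_B^0-\zeta\mathbf 1$, where $\zeta=\tau/(2\omega^2+2k\alpha^2)\ge1/R$. Also $|\psi(z_B^0)|\le2M/m$ and $|\psi(\mathbf 1)|=2|\bar t_1|$. Therefore

$$|\psi(x)|\ge\zeta R^{-4},\qquad \|x\|_*/G\le4\zeta R^{-6},\qquad \|A_F^+g\|_2\le\tau\sqrt q .$$

So (2) gives $|u^TA_{\hat S}^+g|\ge\Gamma R^{-5}/4\ge\exp(cq\log^2p)$.

Finally, neighboring end columns have values of $\pi_j$ within $C/m$ of each other. Hence $\|P_Jv-\omega e\|_1\le C/m$. The remaining claims in (5) follow from (2), with $\vartheta=\omega/\|\bar v\|_2$, because $\sqrt{q+R}/G\to0$. ∎

### 4.2 Designs satisfying the uniform RE condition

Example 1 contains nearly identical null columns, so it does not satisfy RE uniformly over supports. The next example does.

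*Example 2.* Let $q$ be even and large. Take $\alpha=0$, $\epsilon=1/10$, and a large absolute constant $m$. Let $R=\lfloor c_1q/\log q\rfloor$ and $N=2C_1q$, where $c_1$ is small and $C_1$ is a large integer depending on $m$. Keep in $W$ only the coordinate vectors and the families named in Lemma 1 for $B=\{1,\dots,R\}$. There are then $p_0=o(q)$ mixture columns.

Let $F=S\cup H$ with $|H|=N$, and let $(A_S,U_H)$ have orthonormal columns. With $\varrho=\sqrt{1-4/q}$ and $e=q^{-1/2}(1,-1,1,-1,\dots)^T$, put

$$A_H=\tfrac2qA_S\mathbf 1\mathbf 1^T+\varrho U_H,\qquad P_j=\Big(\frac{3/2-\eta h_j}q\mathbf 1+\omega\iota_je,\ \ \pi_j\Xi_j\Big).$$

The $N\times p_0$ matrix $\Xi$ has orthonormal columns orthogonal to $\mathbf 1$. The numbers $\pi_j\in[0.9,1.1]$ normalize the columns $A_j$. There are no idle columns, so $p=q+N+p_0\le Cq$. Here $q_0=q$.

**Theorem 5.** *For large even $q$ and every $n\ge p$, the matrix $\Xi$ can be chosen so that $\bar\kappa\ge c$ and $\Lambda_{\max}(X^TX/n)\le C$, and so that property (5) holds with $\mathcal E=q/\log q$ and probability at least $0.9$.*

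**Proof of Theorem 5.** We work on the event that all $g_b$ and all entries of $A_S^Tg$ and $U_H^Tg$ are at most $\tau/2$ in absolute value. Then $z_b^0=(\tau/2+\omega g_b)/\omega^2$ for every $b$, so (C1) holds with $k=R$. Lemma 2(a) gives $\|\gamma^\eta\|_2\le C\tau\sqrt R$. The norms $\|A_F\|$ and $\|A_F^+\|$ are bounded in terms of $C_1$, so (C4) holds for large $q$.

*Choice of $\Xi$.* Stack $\Xi'/\sqrt2$ above $-\Xi'/\sqrt2$, where $\Xi'$ is a uniformly random $(N/2)\times p_0$ matrix with orthonormal columns.

We use the following form of Dvoretzky's theorem (Figiel et al. 1977). With probability tending to one, all vectors $x$ in a uniformly random subspace of $\mathbb R^{N'}$ of dimension $o(N')$ satisfy $\|x\|_1\ge\frac12\sqrt{N'}\|x\|_2$. It gives

$$\|\Xi x\|_1\ge\tfrac12\sqrt N\|x\|_2\qquad\text{for all }x. \tag{7}$$

The vector $(\pi_j\gamma_j^\eta)_j$ is independent of $\Xi'$, so its image under $\Xi'$ is conditionally uniform on a sphere. With probability tending to one, and for small $c_1$,

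$$\|(P\gamma^\eta)_H\|_\infty\le C\tau\sqrt{R\log N/N}<\tau/2. \tag{8}$$

By Fubini's theorem, we may fix $\Xi$ so that (7) holds and (8) has probability $1-o(1)$ over $g$.

*Property (5).* Solving for $\chi$ gives

$$\chi_H=\varrho^{-1}U_H^Tg+\varrho^{-2}\tau\mathbf 1,\qquad \chi_S=\gamma_S^*+A_S^Tg-\tau\mathbf 1-\tfrac2q(\mathbf 1^T\chi_H)\mathbf 1 .$$

The entries of $\chi_H$ lie in $[\tau/2,2\tau]$, and those of $\chi_S$ are at least $4q\tau-O(\tau)$. Also $\|(P\gamma^\eta)_S\|_\infty=O(\tau\sqrt q)$. Together with (8), this proves (C3). Lemma 2 now applies with $\Gamma\ge2^{\lfloor R/2\rfloor}$.

Here $x=(g_1,\dots,g_R)^T/\omega$. With probability at least $0.99$, we have $|x_2-x_1|\ge c$ and $\|x\|_*\le C$, with constants independent of $m$. On this event $|\bar t_1|\le2/m+o(1)$. For large $m$, (2) therefore gives

$$|u^TA_{\hat S}^+g|\ge c\Gamma-O(\tau\sqrt p).$$

Moreover $\|\bar v_S-\omega e\|_2\le1/m$ and $\|u\|_1\le\sqrt p$. The first part of (2) gives the rest of (5), again with $\vartheta=\omega/\|\bar v\|_2$.

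*Eigenvalue conditions.* Only $m$ of the $\iota_j$ are nonzero, so $\|P\|\le2+\sqrt m$. The row sums of $W$ are at most $2m+1$ and its column sums are one. Hence $\|A\|\le C$.

Write $\nu=(\nu_F,\nu')=\nu^0+\nu^1$, where $\nu^0=(-P\nu',\nu')$ and $\nu^1=(\nu_F+P\nu',0)$. Then $\|\nu^1\|_2\le\|A_F^+\|\,\|A\nu\|_2$. By (7), for large $C_1$,

$$\|\nu^0\|_1\ge0.45\sqrt N\|\nu'\|_2\ge16\sqrt q\|\nu^0\|_2 .$$

If $\|\nu\|_1\le8\sqrt q\|\nu\|_2$, it follows that

$$16\sqrt q\,(\|\nu\|_2-\|\nu^1\|_2)\le8\sqrt q\|\nu\|_2+\sqrt p\|\nu^1\|_2 .$$

Thus $\|\nu^1\|_2\ge c\|\nu\|_2$, which proves $\bar\kappa\ge c$. ∎

## 5 Consequences for estimation

In both examples, the ill-conditioned direction $u$ carries part of the signal. Retaining it amplifies the noise, and removing it creates bias. For $\bar\beta>0$, consider the two signals

$$\beta^\pm=\tfrac12\bar\beta\,(5\cdot\mathbf 1\pm\sqrt{q_0}\,e)\quad\text{on }S .$$

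Their nonzero entries lie in $[2\bar\beta,3\bar\beta]$. For $\bar\beta=1$, this is the range used in Hu and Yang's simulations.

**Theorem 6.** *Take the design of Theorem 4(a) or Theorem 5, with its values of $\mathcal E$ and $q_0$, and let $p$ be large. There is an absolute constant $c'>0$ such that the following holds whenever $n\le\exp(c'\mathcal E)$ and $2q\lambda\le\bar\beta\le\sigma\exp(c'\mathcal E)$.*

*(a) For either signal, $\|\hat\beta^{ols}-\beta^*\|_2\ge\sigma\exp(c'\mathcal E)$ with probability at least $0.9$.*

*(b) For one of the two signals, with probability at least $0.45$, every spectral refit has $\ell_2$ error at least $\bar\beta\sqrt{q_0}/1000$.*

*(c) For either signal, with probability at least $0.8$, every SPPCSO solution with $\theta\le c'\bar\beta/(n\lambda)$ has $\ell_2$ error at least $\bar\beta\sqrt{q_0}/2000$.*

**Proof of Theorem 6.** Both signals are admissible, and we work on the event of property (5). Since $\|\beta^\pm\|_2\le3\bar\beta\sqrt q$, the numbers $u^T\beta^+$ and $u^T\beta^-$ have opposite signs, and

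$$\bar\beta\sqrt{q_0}/1000\le|u^T\beta^\pm|\le\bar\beta\sqrt{q_0}. \tag{9}$$

Because $S\subset\hat S$,

$$u^T\hat\beta^{ols}=u^T\beta^*+\sigma n^{-1/2}u^TA_{\hat S}^+g .$$

For small $c'$, the last term exceeds both $\sigma\exp(c'\mathcal E)$ and $\bar\beta\sqrt{q_0}$ in absolute value. This proves (a).

That term is the same for both signals, and it determines the sign of $u^T\hat\beta^{ols}$. So for each $g$ in the event, one of the signals has $u^T\beta^*$ and $u^T\hat\beta^{ols}$ of opposite signs. A spectral refit multiplies $u^T\hat\beta^{ols}$ by a nonnegative number, so its error is then at least $|u^T\beta^*|$. The probabilities of this outcome for the two signals sum to at least $0.9$. This proves (b).

For (c), assume also $\|g\|_2\le2\sqrt n$, which has probability tending to one. Comparing an SPPCSO solution $\hat\beta$ with zero gives

$$\|y-X\hat\beta\|_2\le\|y\|_2\le\sqrt n\,(3q\bar\beta+2\sigma).$$

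Multiplying its KKT equations by $u^T$ and using (5), we obtain, for small $c'$,

$$K(\hat d)\,|u^T\hat\beta|\le\sqrt{\hat d}\,\|y\|_2+n\lambda\|u\|_1\le Cn\lambda\sqrt{q_0}.$$

Also $\hat d\le1/2$, so $K(\hat d)\ge1/(2\theta)$. Hence $|u^T\hat\beta|\le2Cc'\bar\beta\sqrt{q_0}$. For small $c'$, (9) gives the claim. ∎

Take $\bar\beta=\sigma=1$ and $3\le q\le p^{1/40}$, and consider the designs with $\phi\ge1/100$. By Theorem 2, the pilot is uniformly consistent once $n\gg q^2\log p$, and its least squares refit is so once $n\ge\exp(Cq\log^2p)$. By Theorem 6, no spectral refit is uniformly consistent for

$$p^{1/10}\le n\le\exp(c'q\log^2p).$$

For SPPCSO, Proposition 3 and Example 2 place the critical value of $\theta$ at order $\|\beta^*\|_\infty/(n\lambda)$. Above it, the error is $O(\lambda\sqrt q)$. Below it, the error can be a fixed fraction of $\|\beta^*\|_2$.

The failing values include some in the interval $(\hat d,1)$ prescribed for the method. Both examples also have $X_S^TX_S=nI$, so the matrix built on the true support satisfies $\Lambda_{\max}(Z^TZ)\le2$ for every $\theta\in(0,1)$. Condition (1) then holds whenever $\bar\beta\le n\lambda/24$. Checking (1) on the true support therefore does not certify the estimator that the algorithm computes.

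## 6 Conclusion

Noise in the response limits the collinearity of the Lasso's selected variables, but the limit is very weak. In the stated ranges, the worst case of $\hat d/n$ under compatibility is $\exp\{-\Theta(q\log^2p)\}$, and it is $p^{-2\lfloor k/2\rfloor+o(1)}$ with $k$ false positives. Spectral refits do not inherit the Lasso's guarantees, and the restriction on $\theta$ in SPPCSO can be relaxed by at most a constant factor.

The lower bounds concern coefficient error, specially constructed designs, and an unthresholded pilot at the stated $\lambda$. They make no claim about prediction error or cross-validated pilots. Under the uniform RE condition with $p\asymp q$, Theorems 2 and 5 place the worst-case order of $\log(n/\hat d)$ between $q/\log q$ and $q$. This logarithmic gap remains open.
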